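# Incentive Incompatibility of Logistic Regression on Low-Noise Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper *Incentive Incompatibility of Logistic Regression* gives a numerical example in which one agent gains by misreporting her label, and reports that such datasets are rare under Gaussian features. We prove that at low noise they are typical. Our setting is unregularized logistic regression with $k\ge3$ classes and $m\ge k-1$ standard normal features, with $k,m$ fixed. Labels follow a logistic model whose fixed, generic weights are scaled to give Bayes error $\eta$.

If $\eta\to0$ and the sample size $n$ satisfies $\eta n\to\infty$, then all but a vanishing fraction of the misclassified agents can each raise the probability of their true label by reporting their least likely label. When $n\ll\eta^{-2}$, this lie raises the probability from an average of about $0.279$ to $1/2+o(1)$. The chance that it produces a correct classification tends to $1/2$ for $n\ll\eta^{-4/3}$ and to $0$ for $n\gg\eta^{-4/3}$. For fixed small $\eta$ and $n\to\infty$, the model fitted in any Nash equilibrium has log loss $\Omega(\sqrt\eta)$ with high probability, against $\Theta(\eta)$ under truthful reports.

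## 1 Introduction

Suppose a retailer predicts which of several cuts of a garment suits each customer. It observes their measurements, asks which cut they prefer, and fits a classifier to the answers. Every customer wants the prediction for herself to be right, so the retailer might expect honest answers.

The paper *Incentive Incompatibility of Logistic Regression*, cited below as IILR (2020), gives numerical evidence against this expectation. In its dataset of 18 carefully placed points, one misclassified agent raises the probability of her true label from 0.3290 to 0.4966 by reporting a third label. That paper states the incompatibility as a conjecture. It also reports that only a fraction 0.005 of random datasets with two Gaussian features and small label noise are incentive-incompatible.

We ask how far the example can be strengthened. For Gaussian features and logistic labels with generic weights, it extends to almost every misclassified agent in almost every dataset, provided the Bayes error $\eta$ is small and $\eta n$ is large. Theorems 1 and 2 describe what happens when a typical such agent alone reports her least likely label.

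| Sample size | Probability of her true label | Chance she is then classified correctly |
|---|---|---|
| $\eta^{-1}\ll n\ll\eta^{-4/3}$ | rises to $1/2+o(1)$ | tends to $1/2$ |
| $\eta^{-4/3}\ll n\ll\eta^{-2}$ | rises to $1/2+o(1)$ | tends to $0$ |
| $n\asymp\eta^{-2}$ | rises by an explicit amount of order 1 | tends to $0$ |
| $n\gg\eta^{-2}$ | rises strictly, by $o(1)$ | tends to $0$ |

Intuitively, low-noise data determine the decision boundaries well and the overall size of the weights poorly. A misclassified agent lies just on the wrong side of a boundary between two classes. A third class lets her make a very implausible report, and the learner accommodates it by shrinking all the weights. This pulls her probability up toward $1/2$. The example in IILR (2020) shows the same pattern: its largest weight falls in magnitude from about 209 to about 5.5.

The experiment in IILR (2020) does not specify its sample size or error mechanism, so we do not dispute its figure. We show that rarity also fails under uniform label errors (Proposition 1) and does hold at high noise (Proposition 2). Theorem 3 gives a lower bound on the learner's loss when all agents are strategic.

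Previous work falls into three groups.

1. One group designs truthful learners and proves worst-case bounds. It includes Dekel, Fischer, and Procaccia (2010), Meir, Procaccia, and Rosenschein (2012), Chen, Podimata, Procaccia, and Shah (2018), and Huang, Pan, Mitzenmacher, Tambe, and Chen (2026).
2. A second group studies rules that are not truthful. Friedgut, Kalai, and Nisan (2008) ask how often a random election can be manipulated. Hossain and Shah (2020) study equilibria of linear regression. We ask both questions of logistic regression, where the only average-case evidence we know is the experiment above.
3. The last group studies binary logistic regression without incentives. Croux, Flandre, and Haesbroeck (2002) show that outliers can drive the fitted slopes to zero. The gap between estimating the direction and the length of the weights at low noise appears in Kuchelmeister and van de Geer (2024), Hsu and Mazumdar (2024), and Chardon, Lerasle, and Mourtada (2024). Our proofs use multi-class forms of both phenomena.

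## 2 Logistic Regression

### 2.1 Model

Fix $k\ge3$ and $m\ge k-1$. Let $\mathcal F$ be the space of affine maps $f:\mathbb R^m\to\mathbb R^k$ with $\sum_a f_a=0$, with the Euclidean norm on coefficients. Write

$$f_{ac}=f_a-f_c,\qquad p_a(x;f)=\frac{e^{f_a(x)}}{\sum_d e^{f_d(x)}},\qquad \sigma(t)=\frac1{1+e^{-t}},\qquad \bar x=(1,x).$$

Agent $i$ has a public point $x_i$ and a private label $y_i$. The *fit* is the $f\in\mathcal F$ that maximizes the likelihood of the reported labels, and her payoff is $p_{y_i}(x_i;f)$. If there is no unique maximizer, payoffs may be any numbers in $[0,1]$.

**Definition 1** (IILR, 2020). A dataset is *incentive-incompatible* if some agent strictly gains by misreporting while the others report truthfully.

Fix a *generic* $z\in\mathcal F$, meaning that its slopes $w_1,\dots,w_k$ are affinely independent. Weights drawn from a density are generic almost surely, including in the case $k=3$, $m=2$. The pairs $(x_i,y_i)$ are independent, $x_i$ has the standard normal density $\rho$, and, except in Proposition 1,

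$$\mathbb P\{y_i=a\mid x_i\}=p_a(x_i;\beta z),\qquad\beta>0.$$

The *deficit* of label $a$ is $D_a(x)=\max_d z_d(x)-z_a(x)$. Sort the deficits as $0\le\delta_2\le\delta_3\le\dots\le\delta_k$, and put $\Delta=\delta_k$. Let $y^\circ(x)$ and $b(x)$ be the most and least likely labels. An agent is *exceptional* if $y_i\ne y^\circ(x_i)$. The probability of this is the Bayes error $\eta$.

For $a<c$, let $R_{ac}$ be the region where $z_a,z_c$ are the two largest coordinates. Their decision boundary is $F_{ac}=\{z_a=z_c=\max_d z_d\}$. By genericity, $z$ maps onto the sum-zero vectors, so $F_{ac}$ has nonempty interior in the hyperplane $\{z_{ac}=0\}$. Let $\mu_{ac}$ be surface measure on $F_{ac}$ weighted by $\rho/|w_a-w_c|$. Define

$$\mu=\sum_{a<c}\mu_{ac},\qquad A=\mu(\mathbb R^m),\qquad \alpha=\frac{\pi^2A}{6},\qquad Q(f)=\sum_{a<c}\int f_{ac}^2\,d\mu_{ac}.$$

We also write $Q$ for the matrix of this quadratic form on $G=z^\perp\subset\mathcal F$. Constants may depend on $z$.

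### 2.2 The Loss Function at Low Noise

Choose a *scale* $\gamma\ge1$ and write $f=r\gamma z+g$, with $\theta=(r,g)\in\mathbb R\times G$. The loss on noiseless labels is

$$\ell(x;\theta)=-\log p_{y^\circ(x)}(x;f),\qquad M_n(\theta)=\frac\gamma n\sum_i\ell(x_i;\theta).$$

Changing a label adds a linear function of $f$ to the loss. For any reports $\hat y_i$, the negative log-likelihood times $\gamma/n$ is therefore exactly $M_n(\theta)+\lambda r+v\cdot g$, where

$$\lambda=\frac{\gamma^2}{n}\sum_iD_{\hat y_i}(x_i),\qquad v\cdot g=\frac\gamma n\sum_i g_{y^\circ(x_i)\hat y_i}(x_i).\tag{1}$$

We call $(\lambda,v)$ the *tilt* of the reports. To find the limit of $M_n$, we reduce expectations to integrals over the boundaries.

**Lemma 1.** *Suppose that, for a constant $C$, functions $h(x)$ and $h_{ac}(t,x)$ satisfy*

$$|h(x)-h_{ac}(\gamma z_{ac}(x),x)|\le e^{C|\bar x|-\gamma\delta_3(x)/C}\ \text{ on }R_{ac},\qquad |h_{ac}|+|\nabla_xh_{ac}|\le e^{C|\bar x|-|t|/C}.$$

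*Then $\mathbb E|h|^j=O(1/\gamma)$ for each fixed $j\ge1$, and*

$$\gamma\,\mathbb Eh=\sum_{a<c}\int\!\!\int_{\mathbb R}h_{ac}(t,\xi)\,dt\,d\mu_{ac}(\xi)+O(1/\gamma).$$

*Proof.* We have $e^{C|\bar x|}\rho(x)=O(e^{-|x|^2/4})$. At each $x$, $\delta_2=|z_{ac}|$ for some pair, and $\delta_3\ge(|z_{ac}|+|z_{ad}|)/2$ for some triple. The slopes of $z_{ac}$ and $z_{ad}$ are linearly independent. Using these functions as coordinates gives, for every fixed $C$,

$$\mathbb Ee^{C|\bar x|-\gamma\delta_2/C}=O(\gamma^{-1}),\qquad \mathbb Ee^{C|\bar x|-\gamma\delta_3/C}=O(\gamma^{-2}).\tag{2}$$

The first estimate gives the moment bound. The second lets us replace $h$ by $h_{ac}$ on $R_{ac}$.

Substitute $x=\xi+(t/\gamma)\nu$, where $z_{ac}(\xi)=0$ and $\nu=(w_a-w_c)/|w_a-w_c|^2$. Then $\gamma\,dx=dt\,d\xi/|w_a-w_c|$. If $\xi_0$ is the point of the hyperplane nearest the origin, every point between $\xi$ and $x$ has norm at least $|\xi-\xi_0|$. Hence replacing $\rho(x)h_{ac}(t,x)$ by $\rho(\xi)h_{ac}(t,\xi)$ changes the integrand by

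$$O\big(\gamma^{-1}|t|\,e^{-|t|/C}e^{-|\xi-\xi_0|^2/4}\big).$$

The conditions $x\in R_{ac}$ and $\xi\in F_{ac}$ differ only if $|z_{ad}(\xi)|=O(|t|/\gamma)$ for some third label $d$. These slabs have Gaussian measure $O(|t|/\gamma)$ in the hyperplane. Both errors integrate to $O(1/\gamma)$. □

**Lemma 2.** *The form $Q$ vanishes only on multiples of $z$. Let*

$$M(r,g)=\frac{\alpha+Q(g)/2}{r}.$$

*Uniformly on compact subsets of $(0,\infty)\times G$, for $j=0,1,2$, the entries of $\nabla^jM_n-\nabla^jM$ have mean $O(1/\gamma)$ and variance $O(\gamma/n)$. If $\gamma\to\infty$ and $n/\gamma\to\infty$, then $M_n\to M$ in probability in the $C^2$ norm on these sets.*

*Proof.* If $Q(f)=0$, then each $f_{ac}$ vanishes on $\{z_{ac}=0\}$, so $f_{ac}=s_{ac}z_{ac}$ for a scalar $s_{ac}$. The identity $f_{ac}+f_{cd}=f_{ad}$ and linear independence give $s_{ac}=s_{cd}=s_{ad}$. Thus $f$ is a multiple of $z$.

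Put $V_d=\nabla_\theta f_{dy^\circ}(x)$. On a compact set of $\theta$,

$$V_{y^\circ}=0,\qquad |V_d|\le\gamma D_d+2|\bar x|,\qquad p_d(x;f)\le e^{C|\bar x|-\gamma D_d/C}.$$

The first three derivatives of $\ell$ are cumulants of $V_d$ under $p$, hence polynomials in the moments $\sum_dp_dV_d^{\otimes j}$. After enlarging $C$, these derivatives and $\ell$ itself are bounded by $e^{C|\bar x|-\gamma\delta_2/C}$. Deleting all but the two leading labels changes them by at most $e^{C|\bar x|-\gamma\delta_3/C}$. So Lemma 1 applies to them, with $h_{ac}$ the corresponding derivative of

$$\ell_{ac}=\log(1+e^u)-u\mathbf 1_{t>0},\qquad u=rt+g_{ac}(x).$$

Writing $\ell_{ac}=\log(1+e^{-|u|})+(u_+-u\mathbf 1_{t>0})$ gives

$$\int\ell_{ac}\,dt=\frac{\pi^2}{6r}+\frac{g_{ac}(x)^2}{2r}.$$

This proves the mean and variance bounds. By (2), $\mathbb E\sup|\nabla^3M_n|=O(1)$ on compact sets, which upgrades pointwise convergence to $C^2$ convergence. □

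The constants in Lemmas 1 and 2 can be chosen uniformly over a small neighborhood of $z$, on which $\alpha$ and $Q$ vary continuously. The key feature of the limit is that its Hessian is block diagonal at $g=0$:

$$\nabla^2M(r,0)=\operatorname{diag}(2\alpha/r^3,\;Q/r).\tag{3}$$

**Lemma 3.** *Let $\gamma\to\infty$, $n/\gamma\to\infty$ and $\epsilon_n\to0$, and let $I\subset(0,\infty)$ be compact. With probability tending to one, the fit $\theta_n(\lambda,v)$ exists, is unique and is continuously differentiable at every tilt with $\lambda\in I$ and $|v|\le\epsilon_n$. Uniformly over these tilts, with $r=\sqrt{\alpha/\lambda}$,*

$$\theta_n=(r,0)+o_P(1),\qquad \frac{\partial\theta_n}{\partial(\lambda,v)}=-\operatorname{diag}\Big(\frac{r^3}{2\alpha},\;rQ^{-1}\Big)+o_P(1).$$

*Proof.* We use the standard convexity argument (see Hjort and Pollard, 1993). The limiting objective with $v=0$ is minimized at $(\sqrt{\alpha/\lambda},0)$, where its Hessian (3) is positive definite. On any small fixed sphere around this point, it exceeds its minimum by an amount bounded below over $\lambda\in I$.

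By Lemma 2, with probability tending to one, the convex empirical objective is also larger on that sphere than at the center, and has positive definite Hessian inside. Its unique minimizer therefore lies inside. The implicit function theorem gives the derivative $-\nabla^2M_n(\theta_n)^{-1}$. □

### 2.3 Truthful Reports

**Lemma 4.** *Let $\beta\to\infty$ and $n/\beta\to\infty$.*

1. *We have $\eta\sim(2A\log2)/\beta$. Given that an agent is exceptional, her label is the second most likely one with probability tending to one. The pair $(x,\beta D_y(x))$ then converges in law to an independent pair, with laws $\mu/A$ and $\sigma(-t)\,dt/\log2$ on $t>0$.*
2. *At scale $\gamma=\beta$, the truthful tilt is $(\lambda^\star,v^\star)=(\alpha,0)+O_P(1/\beta+\sqrt{\beta/n})$. The truthful fit is $f^\star=(1+o_P(1))\beta z+o_P(1)$.*
3. *There are $(1+o_P(1))\eta n$ exceptional agents. This set and the set misclassified by $f^\star$ differ in $o_P(\eta n)$ agents.*

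*Proof.* By (2), a label outside the leading two has probability $O(\beta^{-2})$. Part 1 follows from Lemma 1 with $h_{ac}=\sigma(-|t|)\psi(|t|,x)$, for bounded smooth test functions $\psi$ with bounded gradient.

For part 2, apply Lemma 1 to the conditional means of $\beta D_y(x)$ and $g_{y^\circ y}(x)$ given $x$. The functions $h_{ac}$ are $|t|\sigma(-|t|)$ and $\operatorname{sign}(t)\sigma(-|t|)g_{ac}(x)$, whose integrals over $t$ are $\pi^2/6$ and $0$. By (2), both variables have second moment $O(1/\beta)$, so the tilt has variance $O(\beta/n)$. Lemma 3 then gives the fit.

The count in part 3 is binomial with mean $\eta n\to\infty$. If $r\ge1/2$ and $|g|\le\epsilon$, the prediction of $r\beta z+g$ differs from $y^\circ(x)$ only where $\beta\delta_2(x)\le4\epsilon|\bar x|$. This region has probability $O(\epsilon/\beta)$. Apply Markov's inequality and let $\epsilon\to0$. □

## 3 Random Datasets

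### 3.1 A Typical Example

Condition on agent 1 being exceptional. Write $a=y_1$, $c=y^\circ(x_1)$, $b=b(x_1)$, $\Delta=\Delta(x_1)$ and $T=\beta D_a(x_1)$. Let $f^\dagger$ be the fit when she alone misreports, and reports $b$. Let $p^\star$ and $p^\dagger$ be her payoffs under $f^\star$ and $f^\dagger$.

**Theorem 1.** *Let $\beta\to\infty$ and $n/\beta\to\infty$. Define $\beta^\dagger$ by*

$$\frac1{(\beta^\dagger)^2}=\frac1{\beta^2}+\frac{\Delta}{\alpha n}.$$

*Conditionally on agent 1 being exceptional,*

$$p^\star=\sigma(-T)+o_P(1),\qquad p^\dagger=\sigma(-T\beta^\dagger/\beta)+o_P(1),\qquad \mathbb P\{p^\dagger>p^\star\}\to1.$$

*Unconditionally, all but an $o_P(1)$ fraction of the agents misclassified by $f^\star$ can strictly gain by misreporting. In particular, the dataset is incentive-incompatible with probability tending to one.*

*Proof.* By Lemma 4, $x_1$ is bounded in probability, and $T$, $\delta_3(x_1)$ and $\Delta$ are bounded away from $0$ and $\infty$ in probability. We may assume that $a$ is the second most likely label, so $b\ne a$. Agent 1 contributes $O_P(\gamma/n)$ to $M_n$ and its derivatives, and $O_P(\beta/n)$ to the truthful tilt at scale $\beta$. The conditioning therefore preserves the convergence in Lemma 2, as well as Lemmas 3 and 4(2). This gives the formula for $p^\star$.

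By passing to subsequences, we may assume that $\beta^2/n$ converges in $[0,\infty]$.

*Case 1: the limit is finite.* Use scale $\gamma=\beta$. By (1), the lie adds $(\lambda',v')$ to the tilt, where

$$\lambda'=\frac{\beta^2}{n}\Big(\Delta-\frac T\beta\Big)=O_P(1),\qquad |v'|\le\frac{2\beta|\bar x_1|}{n}=O_P(\lambda'/\beta).$$

Let $\theta(\tau)$ be the fit at tilt $(\lambda^\star,v^\star)+\tau(\lambda',v')$. Lemma 3 gives, uniformly in $\tau\in[0,1]$,

$$\theta(\tau)=\big((1+\tau\lambda'/\alpha)^{-1/2},\,0\big)+o_P(1),\qquad \dot\theta(\tau)=\lambda'\Big[\Big(-\frac{r^3}{2\alpha},\,0\Big)+o_P(1)\Big].\tag{4}$$

The reciprocal of her payoff is

$$1+e^{f_{ca}(x_1)}+\sum_{d\ne a,c}e^{f_{da}(x_1)}.\tag{5}$$

Here $f_{ca}(x_1)=rT+g_{ca}(x_1)$, so the second term has derivative $\lambda'(-e^{rT}Tr^3/(2\alpha)+o_P(1))$. Each exponent in the last sum is at most $-r(\beta\delta_3-T)+o_P(1)$ and has derivative $O_P(\beta\lambda')$. That sum is therefore $o_P(1)$, and its derivative is $o_P(\lambda')$.

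With probability tending to one, (5) is thus strictly decreasing on $[0,1]$, so $p^\dagger>p^\star$. This holds however small $\lambda'$ is. Setting $\tau=1$ gives the formula for $p^\dagger$.

*Case 2: $\beta^2/n\to\infty$.* Use scale $\gamma=\sqrt n$. By (1), the tilt after the lie is

$$\lambda=\frac n{\beta^2}\lambda^\star+\Delta-\frac T\beta,\qquad v=\frac{\sqrt n}{\beta}v^\star+O_P(n^{-1/2}),\tag{6}$$

where $(\lambda^\star,v^\star)$ is still the tilt in Lemma 4. Hence $(\lambda,v)=(\Delta,0)+o_P(1)$, and Lemma 3 gives

$$f^\dagger=\big(\sqrt{\alpha/\Delta}+o_P(1)\big)\sqrt n\,z+o_P(1).$$

So $f^\dagger_{ca}(x_1)=O_P(\sqrt n/\beta)+o_P(1)=o_P(1)$, and the last sum in (5) again vanishes. Thus $p^\dagger=1/2+o_P(1)$. This agrees with the stated formula, and exceeds $p^\star$ with probability tending to one.

By symmetry among agents, the expected number of exceptional agents who do not gain is $o(\eta n)$. Markov's inequality and Lemma 4(3) finish the proof. □

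In particular, Conjecture 1 of IILR (2020) holds. By Lemma 4(1), the mean of $p^\star$ tends to

$$\frac1{\log2}\int_0^\infty\sigma(-t)^2\,dt=1-\frac1{2\log2}\approx0.279.$$

For $\beta\ll n\ll\beta^2$, the mean gain therefore tends to about $0.221$, whatever $k$, $m$ and $z$ are.

### 3.2 Correct Classification

The liar in the example of IILR (2020) ends up correctly classified. Whether a typical liar does depends on fluctuations of the fit that Theorem 1 does not resolve.

**Theorem 2.** *In the setting of Theorem 1, the conditional probability that $f^\dagger$ classifies agent 1 correctly tends to $1/2$ if $n/\beta^{4/3}\to0$, and to $0$ if $n/\beta^{4/3}\to\infty$.*

*Proof.* Pass to subsequences as before. In Case 1, $n/\beta^{4/3}\to\infty$, and $f^\dagger_{ca}(x_1)=rT+o_P(1)$ is positive with probability tending to one.

In Case 2, use scale $\gamma=\sqrt n$. Put $\bar\lambda=\Delta+\alpha n/\beta^2$, $\bar r=\sqrt{\alpha/\bar\lambda}$ and $\bar\theta=(\bar r,0)$. These depend only on agent 1. Since $\beta\gg\sqrt n$, equation (6) and Lemma 4(2) give

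$$(\lambda,v)=(\bar\lambda,0)+o_P(n^{-1/4}).$$

By Lemma 2, the gradient of the tilted objective at $\bar\theta$ is $O_P(n^{-1/4})$. Its Hessian between $\bar\theta$ and the fit $(r^\dagger,g^\dagger)$ is $\nabla^2M(\bar\theta)+o_P(1)$. The first-order condition and (3) yield

$$g^\dagger=-\bar r\,Q^{-1}\nabla_gM_n(\bar\theta)+o_P(n^{-1/4}).$$

Condition on agent 1. Up to her negligible term, $n^{1/4}\nabla_gM_n(\bar\theta)$ is the independent sum $n^{-1/4}\sum_{i\ge2}\nabla_g\ell(x_i;\bar\theta)$. By Lemma 1, its mean is $O(n^{-1/4})$ and the fourth moments of its terms sum to $O(n^{-1/2})$. Its covariance is

$$Q\int\sigma(-\bar r|t|)^2\,dt+o(1)=\frac{2\log2-1}{\bar r}\,Q+o(1).$$

These bounds are uniform for $\bar r$ in compact subsets of $(0,\infty)$. By Lyapunov's theorem, $n^{1/4}g^\dagger$ is conditionally asymptotically normal, with mean zero and covariance $(2\log2-1)\bar rQ^{-1}$.

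Labels other than $a,c$ have vanishing probability under $f^\dagger$. So, outside an event of vanishing probability, the classification is decided by the sign of

$$n^{1/4}f^\dagger_{ac}(x_1)=n^{1/4}g^\dagger_{ac}(x_1)-r^\dagger T\,\frac{n^{3/4}}{\beta}.$$

For $\xi$ on the boundary between $a$ and $c$, the functional $f\mapsto f_{ac}(\xi)$ is nonzero and vanishes at $z$, so it is nonzero on $G$. The first term on the right is therefore, conditionally, asymptotically a nondegenerate centered normal. The subtracted term tends to $0$ or $+\infty$ in the two stated regimes. □

### 3.3 Another Noise Model

A small probability of error can also mean uniform label noise.

**Proposition 1.** *Suppose instead that $y_i=y^\circ(x_i)$ with probability $1-\eta$, and that otherwise $y_i$ is uniform over the remaining labels. If $\eta\to0$ and $\eta n\to\infty$, then at least a fraction $\frac{k-2}{k-1}-o_P(1)$ of the exceptional agents can strictly gain by misreporting.*

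*Proof.* Use scale $\gamma=\eta^{-1/2}$. By (1) and Chebyshev's inequality, the truthful $\lambda$ tends in probability to $\sum_d\mathbb ED_d/(k-1)>0$. Also $v=O_P(\sqrt\eta)$.

Condition on agent 1 having a label $a\notin\{y^\circ(x_1),b(x_1)\}$, which leaves $x_1$ standard normal. Reporting $b$ adds $\lambda'=z_{ab}(x_1)/(\eta n)>0$ and $v'=O_P(\lambda'/\gamma)$ to the tilt. Lemma 3 gives the derivative in (4), so each exponent $f_{da}(x_1)$ in (5) has derivative

$$\gamma\lambda'\big(-r^3z_{da}(x_1)/(2\alpha)+o_P(1)\big).$$

The term $d=y^\circ(x_1)$ has $z_{da}(x_1)>0$ and exceeds every other term by a factor tending to infinity. Hence (5) decreases with probability tending to one. Agents of this kind form a fraction $\frac{k-2}{k-1}+o_P(1)$ of the exceptional agents, and Markov's inequality applies as before. □

These gains are strict, but typically exponentially small in $\eta^{-1/2}$.

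## 4 Fixed Noise Levels

Now fix $\beta$ and let $n\to\infty$ along one infinite sample. The fit minimizes $\Psi_n(f)-S\cdot f$, where

$$\Psi_n(f)=\frac1n\sum_i\log\sum_de^{f_d(x_i)},\qquad S\cdot f=\frac1n\sum_if_{\hat y_i}(x_i).$$

Almost surely, the empirical law of $(x_i,y_i)$ converges weakly and has bounded third moments. We work on this event. Then $\max_i|\bar x_i|=o(n)$, and $\Psi_n$ converges in $C^2$ on compact sets to $\Psi=\mathbb E\Psi_n$. The Hessian $H$ of $\Psi$ is positive definite. The argument of Lemma 3 gives:

> (∗) If $S\to\nabla\Psi(f)$, then the fit eventually exists, is unique and tends to $f$. Its derivative with respect to $S$ tends to $H(f)^{-1}$.

Truthful reports give $S\to\nabla\Psi(\beta z)$. Define $\phi_{db}(x)\in\mathcal F$ by $\phi_{db}(x)\cdot f=f_{db}(x)$. When agent $i$ switches her report from $d$ to $b$, the vector $S$ changes by $-\phi_{db}(x_i)/n$.

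### 4.1 High Noise

The low-noise assumption cannot be dropped.

**Proposition 2.** *For every sufficiently small fixed $\beta$, almost surely, for all large $n$, no agent gains by misreporting while the others are truthful.*

*Proof.* We have $H(0)=\mathrm{Id}/k$, so $\|H(\beta z)^{-1}-k\,\mathrm{Id}\|<k/2$ in operator norm for small $\beta$. For $b,c\ne a$,

$$\phi_{ac}\cdot\phi_{ab}\ge|\bar x|^2=\tfrac12|\phi_{ac}||\phi_{ab}|.$$

Let an agent with label $a$ report $b$, and move $S$ along the resulting segment. By (∗), $f_{ac}(x_i)$ has derivative $-n^{-1}\phi_{ac}\cdot(H(\beta z)^{-1}+o(1))\phi_{ab}<0$, uniformly over agents and labels. Every $f_{ac}(x_i)$ with $c\neq a$ falls, and so does her payoff. □

### 4.2 Equilibrium Reports

Suppose the agents know the dataset and report simultaneously. This finite game has a Nash equilibrium in mixed strategies. The learner's *log loss* is $L(f)=-\mathbb E\log p_y(x;f)$ on a fresh pair with its true label. Under truthful reports, it tends to $L(\beta z)$. By the calculations in Lemmas 2 and 4, $L(\beta z)=2\alpha/\beta+O(\beta^{-2})$.

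**Theorem 3.** *There are $\kappa>0$ and $\beta_0$, depending only on $z$, such that for every fixed $\beta\ge\beta_0$, almost surely,*

$$\sup_{\text{Nash equilibria}}\ \mathbb P\big\{\text{the fit }\hat f\text{ exists and }L(\hat f)\le\kappa/\sqrt\beta\big\}\longrightarrow0\qquad(n\to\infty).$$

*The probability is over the agents' randomization.*

*Proof.* Let $K=\{f:L(f)\le\kappa/\sqrt\beta\}$, with $\kappa\le1$. This set is compact, because $L$ is convex with a unique minimizer. Below, the positive constants $\kappa_j$ and the implied constants in Steps 1–3 depend only on $z$, and $\beta$ is large.

*Step 1: models in $K$ have large weights.* Write $f\in K$ as $\gamma\tilde z$, with $\gamma>0$ and $|\tilde z|=|z|$. The probability that $y^\circ(x)$ does not maximize $f(x)$ is at most $\eta+L(f)/\log2$, which tends to zero as $\beta\to\infty$.

For any limit point $z'$ of such $\tilde z$, the label $y^\circ(x)$ thus maximizes $z'(x)$ almost everywhere. By continuity, $z'_{ac}=0$ on each $F_{ac}$. Lemma 2 makes $z'$ a multiple of $z$, and its sign and norm force $z'=z$. So $\tilde z\to z$ uniformly over $K$, and Lemmas 1 and 2 apply to $\tilde z$ with uniform constants. Denote its parameters by $\tilde\alpha,\tilde Q$.

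By Lemma 1 and monotonicity in $\gamma$, the two largest coordinates of $f(x)$ are within 1 of each other with probability at least a constant times $\min(1,1/\gamma)$. On that event, every label has loss at least $\log(1+e^{-1})$. Hence $L(f)\ge\kappa_1\min(1,1/\gamma)$, and

$$\gamma^2/\beta\ge(\kappa_1/\kappa)^2.\tag{7}$$

*Step 2: many agents are on the wrong side.* Fix a small ball $B$ around a relative interior point of $F_{12}$. Choose it so that, for all $\tilde z$ near $z$, we have $\tilde z_{1d},\tilde z_{2d}\ge\kappa_2$ on $B$ for every $d\ge3$. For $a\in\{1,2\}$, put $a'=3-a$. Define

$$E=\{(x,a):x\in B,\ a\in\{1,2\},\ \tilde z_{a'a}(x)\ge\kappa_3/\beta\}.$$

The slab $B\cap\{|z_{12}|\le1/\beta\}$ has probability of order $1/\beta$. On it, labels 1 and 2 each have probability at least $1/(ek)$. For small $\kappa_3$, the slab $\{|\tilde z_{12}|<\kappa_3/\beta\}$ covers at most half of its mass. At each remaining point, one of the two labels puts the agent in $E$. Thus $\mathbb P(E)\ge\kappa_4/\beta$.

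*Step 3: these agents prefer reporting 3 to reporting 1 or 2.* For $(x,a)\in E$ and $d\in\{1,2\}$, define the marginal gain

$$U=-\nabla_f\log p_a(x;f)\cdot H(f)^{-1}\phi_{d3}(x).$$

We may compute $U$ in any linear coordinates. Use $(r,g)$ around $\tilde z$ at scale $\gamma$, so that $f$ is the point $(1,0)$. The Hessian of the loss does not depend on the labels. By Lemma 2 and (3), its inverse in these coordinates is

$$\gamma\big[\operatorname{diag}(1/(2\tilde\alpha),\,\tilde Q^{-1})+O(1/\gamma)\big].$$

Put $\omega=\sum_cp_c(x;f)f_{ca}(x)$. The gradients of $\log p_a$ and $f_{d3}(x)$ are $(-\omega,O(1))$ and $(f_{d3}(x),O(1))$, where $\kappa_2\gamma\le f_{d3}(x)=O(\gamma)$. Therefore

$$\frac U\gamma=\frac{\omega f_{d3}(x)}{2\tilde\alpha}+O(1+|\omega|).$$

On $E$, the label $a'$ maximizes $f(x)$, so $p_{a'}\ge1/k$. Also $p_c\le e^{-\kappa_2\gamma}$ for $c\ge3$. It follows that

$$\gamma\omega\ge\frac{\kappa_3\gamma^2}{k\beta}-O(\gamma^2e^{-\kappa_2\gamma}).$$

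By (7), choosing $\kappa$ small makes both $\gamma$ and $\gamma\omega$ as large as we wish. Then $U\ge\gamma$ throughout $E$.

*Step 4: their reports contradict Step 1.* Fix $\beta$. Suppose that, along a subsequence of $n$, there are equilibria with $\mathbb P\{\hat f\in K\}$ bounded away from zero. Write $\bar S$ for the mean of $S$ over the reports. The reports are independent, so Hoeffding's inequality gives $|S-\bar S|\le n^{-1/4}$ except with probability $o(1/n)$. Since $S=\nabla\Psi_n(\hat f)$ and $K$ is compact, a further subsequence has $\bar S\to\nabla\Psi(f)$ for some $f\in K$. Take $\gamma$ and $E$ for this $f$.

Let an agent in $E$ switch from reporting $d\in\{1,2\}$ to reporting 3. Except with probability $o(1/n)$ over the other reports, (∗) applies along the whole segment between the two values of $S$. Her expected payoff therefore changes by

$$\frac{p_{y_i}(x_i;f)\,U+o(1)}{n},$$

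uniformly over agents in $E$. Since $B$ is bounded, this is positive for large $n$. In equilibrium, these agents thus report only labels $c\ge3$. Each such label has $\max_df_d(x_i)-f_c(x_i)\ge\kappa_2\gamma$. The same difference is nonnegative for every other agent, and the boundary of $E$ has probability zero. Hence

$$\lim\Big[\frac1n\sum_i\max_df_d(x_i)-\bar S\cdot f\Big]\ge\frac{\kappa_2\kappa_4\gamma}{\beta}.$$

Because $\bar S\to\nabla\Psi(f)$, the left side equals $\mathbb E[\max_df_d-\sum_dp_df_d]$. This is $O(1/\gamma)$ by (2), with a constant depending only on $z$. So $\gamma^2/\beta=O(1)$, which contradicts (7) when $\kappa$ is small. □

Since $\eta\asymp1/\beta$, strategic reporting multiplies the log loss by $\Omega(\eta^{-1/2})$. We do not prove a matching upper bound for equilibria.
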